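# The Minimum Consistent DFA Problem Is Exponentially Inapproximable in Every Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let *opt* be the number of states of a smallest DFA consistent with a labeled sample of total length $N$. Pitt and Warmuth showed that it is NP-hard to find a consistent NFA with $opt^k$ states. We allow the algorithm to output a consistent hypothesis of any kind, and charge only for its length in bits. Over two letters, exhaustive search achieves $2^{O(opt\log opt)}$ bits in polynomial time. Under the randomized exponential time hypothesis, we show that $2^{o(opt\log opt)}$ bits cannot be achieved in any representation. Assuming only $\mathrm{NP}\ne\mathrm{ZPP}$, we exclude $opt^\alpha N^\beta$ bits for all $\alpha$ and all $\beta<1/2$. This covers two-way automata and context-free grammars, which Pitt and Warmuth left open. Over an alphabet of $N^\epsilon$ letters, it is NP-hard under randomized reductions to find a hypothesis of $N^{1/2-\epsilon}$ bits, or a DFA with $N^{1-\epsilon}$ states, even when three states suffice. Three cannot be replaced by two. The exponent $1/2$ is optimal for reductions of our kind unless the polynomial hierarchy collapses.

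## 1. Introduction

Let POS and NEG be disjoint finite sets of words with $N$ letters in all. Let *opt* be the least number of states of a deterministic finite automaton (DFA) that accepts POS and rejects NEG. Pitt and Warmuth [24] proved that, unless P = NP, no efficient algorithm finds a consistent DFA, NFA, regular expression or regular grammar of size polynomial in *opt*. They asked whether two-way automata or context-free grammars would help.

Suppose that the algorithm may use any representation at all, including programs with no time bound. How short a consistent hypothesis can it guarantee? We prove the following.

1. Over two letters, $2^{o(opt\log opt)}$ bits cannot be guaranteed, assuming the randomized exponential time hypothesis (Theorem 5.1). This matches the trivial upper bound.
2. Over two letters, $opt^\alpha N^\beta$ bits cannot be guaranteed for any $\alpha$ and any $\beta<1/2$, unless NP = ZPP (Theorem 4.1).
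3. Over an alphabet of $N^\epsilon$ letters, $N^{1/2-\epsilon}$ bits cannot be guaranteed even when $opt\le3$, unless NP = ZPP (Theorem 3.1). For DFA output the bound rises to $N^{1-\epsilon}$ states (Theorem 6.1), while $N+2$ states always suffice.

Our reductions are randomized, so the assumption $\mathrm{NP}\neq\mathrm{ZPP}$ is stronger than the one in [24]. Section 7 explains why randomness is needed at this level of generality.

### 1.1. Earlier Bounds for Automata

Exact minimization is NP-hard by work of Gold [13] and Angluin [2]. Chalermsook, Laekhanukit and Nanongkai [9] strengthened the theorem of [24]. They showed that, when $opt\le N^\epsilon$, it is NP-hard to find a DFA with $N^{1-\epsilon}$ states or an NFA with $N^{1/2-\epsilon}$ states. Their optimum grows with $N$, and the output must be a one-way automaton. We count bits, and do not improve their exponent for NFA states.

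Coloring a 3-colorable graph with any constant number of colors was recently shown to be NP-hard [11, 23]. Over a growing alphabet this gives a gap between three states and any constant: for each edge $e=\{v,v'\}$, put $ve$ in POS and $v'e$ in NEG. Theorem 6.1 replaces the constant by $N^{1-\epsilon}$.

### 1.2. Other Hypotheses, and Learning

Kearns and Valiant [21] excluded $opt^\alpha N^\beta$ for all $\beta<1$ and all efficiently evaluable hypotheses, under cryptographic assumptions. Hirahara [18] proved NP-hardness of learning programs, with a subpolynomial factor. Hirahara and Nanashima [19] obtained, for agnostic learning, a factor nearly linear in the advice needed to sample the examples. Cavalar et al. [8] obtained large gaps for monotone circuits under the randomized exponential time hypothesis.

In Sections 3–5 our examples are longer than the hypotheses we exclude. Those results therefore do not show that improper PAC learning is NP-hard, for which there is a known barrier [3].

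### 1.3. Sources of the Method

Each example is an encryption of its label under one long random key. A satisfying assignment selects a very small part of the key that suffices to decrypt. If there is no satisfying assignment, then no short digest of the key helps. This plan is Hirahara's [18]; see also [14].

Decoding low-rank moment matrices is a technique of Khot and Saket [22], developed further in [16]. Power sums and Hankel matrices drive the recent closest-vector reductions of OpenAI and of Song (see [12, 17]), and Section 6.1 borrows their tables of power sums. Our character estimates are versions of Lindsey's lemma [10]. The three-state automata are width-three permutation programs in the sense of Barrington [5].

The new ingredient is a small network of low-degree *univariate* maps over an exponentially large field. It remains sound against weighted combinations of any finite number of points. Consequently the network need not grow with the lower bound being forced, and this is what makes an exponential gap possible.

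Section 2 gives definitions and Section 3 the main reduction. Sections 4 and 5 treat two letters, and Section 6 treats DFA output. Section 7 gives the limits of the results.

## 2. Definitions

### 2.1. Representations and Consistency

Letters are nonnegative integers, although we give them names. Logarithms are to base two unless marked.

**Definition 2.1.** A *representation class* $\mathcal H$ assigns a language $L(h)$ to every bit string $h$. No computability is required.

A *sample* is a pair (POS, NEG) of finite sets of words. It has *card* words and $N$ letters in all. A language is *consistent* with it if it contains POS and avoids NEG. If the two sets intersect, the sample is *contradictory*.

**Definition 2.2.** MIN-CON(DFA, $\mathcal H$) is *$f$-approximable* if a polynomial-time algorithm, given a noncontradictory sample, outputs an $h$ of length $O(f)$ such that $L(h)$ is consistent. Here $f$ may depend on *opt*, *card* and $N$. We write $\mathrm{DFA}^{\{0,1\}}$ when the alphabet is $\{0,1\}$.

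In [24] the guarantee is required only when *opt* exceeds a constant. Over two letters this makes no difference to our results, since the finitely many smaller DFAs can be added to $\mathcal H$ and tried first.

### 2.2. Randomized Gaps

Monotone 1-in-3-SAT asks for an assignment that makes exactly one variable true in each of a list of triples. It is NP-complete [25].

A promise problem is *NP-hard under one-sided reductions* if a randomized polynomial-time reduction always maps solvable instances of 1-in-3-SAT to yes-instances, and maps unsolvable ones to no-instances with probability at least $3/4$. A polynomial-time algorithm for such a problem gives $\mathrm{NP}\subseteq\mathrm{coRP}$, and hence NP = ZPP.

Our reductions draw uniform elements of $\mathbb F_3$. Simulating these by fair coins adds an exponentially small error, on the unsolvable side only.

The *randomized exponential time hypothesis* (rETH; compare [20]) says that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta n})$.

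### 2.3. Constraint Instances

Let $Q\ge3$ and $k+1\ge3$ be powers of 3. A *$(Q,k)$-instance* $\Gamma$ has variables $x_1,\dots,x_k$ over $\mathbb F_Q$ and $J$ constraints. Each constraint has the form $(x_{i_1},x_{i_2},x_{i_3})\in R$, where the nonempty set $R\subseteq\mathbb F_Q^3$ is listed. An instance of 1-in-3-SAT of size $n$ is a $(3,k)$-instance with $k\le3n$ and $J\le n$.

Put $q=Q^k=3^m$ and $E=\mathbb F_q$. This field can be constructed in time polynomial in $m$ [26]. Let $\bar E$ be its algebraic closure, and let $\mathrm{Tr}:E\to\mathbb F_Q$ be the trace. Fix a basis $\beta_1,\dots,\beta_k$ of $E$ over $\mathbb F_Q$. The equations $x_i=\mathrm{Tr}(\beta_i y)$ give a bijection between assignments and elements $y\in E$.

We write $V_j$ for the space of polynomials in $E[X]$ of degree at most $j$.

### 2.4. Sign DFAs

**Definition 2.3.** For $\sigma\in\{1,-1\}^s$, the *sign DFA* $A_\sigma$ has state set $\mathbb F_3$, initial state 0 and accepting state 1. Its alphabet is $\Sigma_s=\{\mathtt p,\mathtt m_1,\dots,\mathtt m_s\}$. The letter $\mathtt p$ adds 1 to the state, and $\mathtt m_i$ multiplies the state by $\sigma_i$.

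Encode a monomial $c\,\sigma_{i_1}\cdots\sigma_{i_e}$, with $c\in\{0,1,2\}$, by the word
$$\mathtt m_{i_1}\cdots\mathtt m_{i_e}\;\mathtt p^c\;\mathtt m_{i_1}\cdots\mathtt m_{i_e}.$$
If the product of these signs is $\eta$, this word takes state $z$ to $\eta(\eta z+c)=z+c\eta$. For a polynomial $F$ over $\mathbb F_3$, let $\mathrm{word}(F)$ be the concatenation of the encodings of its monomials, in a fixed order. Then
$$A_\sigma\text{ accepts }\mathrm{word}(F)\iff F(\sigma)=1.\tag{1}$$

## 3. Forcing a Gap in Every Representation

**THEOREM 3.1.** *Let $\epsilon>0$, and let $\mathcal H$ be any representation class. For samples over at most $N^\epsilon$ letters, it is NP-hard under one-sided reductions to distinguish the following cases.*

*(a) A three-state DFA is consistent.*

*(b) No hypothesis in $\mathcal H$ of at most $N^{1/2-\epsilon}$ bits is consistent.*

*The reduction does not depend on $\mathcal H$.*

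We give a reduction that takes a $(Q,k)$-instance $\Gamma$ and an integer $M$, and draws $M$ labeled words over some $\Sigma_s$. Its two main properties are as follows.

**LEMMA 3.2.** *If $\Gamma$ has a solution, then some sign DFA is always consistent with the output.*

**LEMMA 3.3.** *If $\Gamma$ has no solution, then each fixed language is consistent with the output with probability at most $3\cdot2^{-M}$. Hence, with probability at least $13/16$, no hypothesis in $\mathcal H$ of at most $M-5$ bits is consistent.*

PROOF OF THEOREM 3.1. Fix an integer $d>2/\epsilon$. Take an instance of 1-in-3-SAT of size $n$, padded so that $n$ is large, and put $M=n^{d(d+4)}$. By Proposition 3.6 below, the alphabet has $O(M^{2/d})$ letters and each word has length $O(M^{1+1/d})$.

Add the negative example $\mathtt p^{3M}$, which every sign DFA rejects. Then $M\le N=O(M^{2+1/d})$. For large $n$ the alphabet has at most $N^\epsilon$ letters, and $N^{1/2-\epsilon}\le M-5$. Apply the two lemmas. □

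### 3.1. A Network of Univariate Maps

**Definition 3.4.** A *network* consists of *slots* and *links*. Each slot $a$ has a nonempty set of *tags* $T_a\subseteq\mathbb F_Q^3$. A link from $a$ to $a'$ is a map
$$\Phi:T_a\times\bar E\to T_{a'}\times\bar E,\qquad \Phi(\tau,\xi)=(\phi(\tau),g_\tau(\xi)),\qquad g_\tau\in V_Q.$$
A *cell* is a pair $(a,\tau)$ with $\tau\in T_a$. One slot, the *root*, has a single cell, denoted $o$.

A *solution* chooses a point $(\tau_a,y_a)\in T_a\times E$ in every slot, so that each link maps the point of its source to the point of its target.

A *weighting* gives every slot a finitely supported function $\mu_a:T_a\times\bar E\to\bar E$. The weights at the root must have nonzero sum, and each link must satisfy
$$\mu_{a'}(z)=\sum_{x:\,\Phi(x)=z}\mu_a(x)\qquad\text{for all }z.\tag{2}$$

To build the network of $\Gamma$, define
$$\Theta_0=X,\qquad \Theta_i=\Theta_{i-1}^Q-\Theta_{i-1}(\beta_i)^{Q-1}\,\Theta_{i-1}\quad(1\le i\le k).$$
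By induction, $\Theta_i$ is $\mathbb F_Q$-linear, has degree $Q^i$, and vanishes on $\beta_1,\dots,\beta_i$. So the roots of $\Theta_k$ are exactly the elements of $E$. The constants $\Theta_{i-1}(\beta_i)$ are computed from the recurrence, without expanding the polynomials.

The network has three parts.

* **The chain.** Slots $0,\dots,k$ have one tag each, and slot 0 is the root. The link from $i-1$ to $i$ applies $X^Q-\Theta_{i-1}(\beta_i)^{Q-1}X$. A link from slot $k$ to itself applies the zero polynomial.
* **The constraints.** Each constraint $C=(i_1,i_2,i_3,R)$ is a slot with tag set $R$. Its link to the root forgets the tag and keeps $\xi$.
* **The cycles.** For each $C$ and each $t\in\{1,2,3\}$, there are slots $(C,t,p)$ for $p\in\mathbb Z_k$, with tag set $R$. The link from $C$ to $(C,t,0)$ is $(\tau,\xi)\mapsto(\tau,\beta_{i_t}\xi+\tau_t)$. The link from $(C,t,p)$ to $(C,t,p+1)$ is $(\tau,\xi)\mapsto(\tau,\xi^Q-\xi)$.

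There are $K=k+1+J(3k+1)$ slots, $O(K)$ links, and $K_1\le KQ^3$ cells.

**PROPOSITION 3.5.** *If $\Gamma$ has a solution, so does its network. If the network has a weighting, then $\Gamma$ has a solution.*

PROOF. Let $G$ be the $k$th iterate of $X^Q-X$, and let $\mathrm{Fr}(\xi)=\xi^Q$. Since $k+1$ is a power of 3,
$$G=(\mathrm{Fr}-1)^k=1+\mathrm{Fr}+\dots+\mathrm{Fr}^k.$$
Thus $G(z)=z+\mathrm{Tr}(z)$ for $z\in E$. Also $k\equiv-1\pmod3$, so for $y\in E$,
$$\mathrm{Tr}(\beta_{i_t}y+\tau_t)=\mathrm{Tr}(\beta_{i_t}y)-\tau_t.\tag{3}$$

Suppose that $y\in E$ encodes a solution of $\Gamma$. Put $\Theta_i(y)$ in slot $i$, so that slot $k$ receives 0. In slot $C$ put $(\tau,y)$, where $\tau=(x_{i_1},x_{i_2},x_{i_3})$, and follow the links into the cycles. By (3), each entering point has trace zero. It is therefore fixed by $G$, and the cycles close.

Conversely, take a weighting, with root weights $\mu$. The loop at slot $k$ forces all weight there onto 0. Following (2) along the chain gives
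$$\sum_{\xi\in E}\mu(\xi)=\sum_{\xi\in\bar E}\mu(\xi)\ne0.$$
Choose $y\in E$ with $\mu(y)\ne0$. For any constraint $C$, its link to the root shows that $\mu_C(\tau,y)\ne0$ for some $\tau\in R$.

Fix $t$, and let $Y$ be the support of $\mu_{(C,t,0)}(\tau,\cdot)$. The entering link is a bijection, so $z=\beta_{i_t}y+\tau_t$ lies in $Y$. Going once around the cycle gives $Y\subseteq G(Y)$. Since $Y$ is finite, $G$ permutes $Y$, and some positive iterate of $G$ fixes $z$.

As $z\in E$, it follows that $z=\zeta^Q-\zeta$ for some $\zeta\in E$. Hence $\mathrm{Tr}(z)=0$, and (3) gives $\mathrm{Tr}(\beta_{i_t}y)=\tau_t$. So the assignment encoded by $y$ satisfies $C$. □

### 3.2. The Reduction and Its Examples

Put $\rho=M+K_1$ and $r=2Q\rho$. The reduction first draws a *key* $u$. It consists of independent uniform polynomials $u_{c,j}\in V_r$, for each cell $c$ and $1\le j\le12$. The key is shared by all examples.

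Each example is then drawn independently as follows.

1. Choose a label $b\in\{0,1\}$ and polynomials $v_{c,j}\in V_r$, all uniformly.
2. Set $Z_c=\sum_j u_{c,j}v_{c,j}\in V_{2r}$ for every cell, and add $b$ to $Z_o$.
3. For each link $(\phi,g)$ from $a$ to $a'$, choose fresh uniform *masks* $w_{\tau'}\in V_{2\rho}$ for $\tau'\in T_{a'}$. Add $w_{\phi(\tau)}\circ g_\tau$ to $Z_{a,\tau}$ for each $\tau\in T_a$. Subtract $w_{\tau'}$ from $Z_{a',\tau'}$ for each $\tau'\in T_{a'}$.
4. Output $\mathrm{word}(F_{v,Z})$, defined next. It is positive if $b=1$ and negative otherwise.

For each slot $a$, introduce an unknown tag $\tau_a$, an unknown point $y_a\in E$, and unknowns $\kappa_{a,1},\dots,\kappa_{a,12}\in E$. Fix an $\mathbb F_3$-linear map $\pi:E\to\mathbb F_3$ with $\pi(1)=1$. The polynomial $F_{v,Z}$ expresses
$$\pi\Bigg(\sum_{c=(a,\tau)}[\tau_a=\tau]\Big(Z_c(y_a)-\sum_{j=1}^{12}\kappa_{a,j}\,v_{c,j}(y_a)\Big)\Bigg)\tag{4}$$
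in terms of signs, as follows.

Every element of $\mathbb F_3$ is a sum of two signs. So an element of $E$ can be *stored* in $2m$ signs, as a fixed linear form with coefficients in $E$. We store each $\kappa_{a,j}$ in this way. We store $\tau_a$ in $6\log_3Q$ signs, so that $[\tau_a=\tau]$ is a multilinear polynomial with at most $Q^4$ monomials.

For the powers $y_a^i$, $0\le i\le2r$, we use one of two schemes. Each writes every such power as a polynomial of degree at most $d$ with at most $H$ monomials.

* **Scheme A.** Given $d$, put $B=\lceil(2r+1)^{1/d}\rceil$. Store $y_a^{eB^p}$ for $0\le e<B$ and $0\le p<d$. Each power is a product of $d$ stored elements. Thus $H=(2m)^d$, and the total number of signs is $s=O(KmdB)$.
* **Scheme B.** Store only $y_a$. Each $y_a^{3^p}$ is a linear form in the same $2m$ signs. By the ternary expansion of the exponent, each power is a product of at most $d=2\lceil\log_3(2r+1)\rceil$ such forms. Thus $H=\binom{2m+d}{d}$ and $s=O(Km)$.

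Substitute these polynomials into (4), expand, and apply $\pi$ to the coefficients. The result is $F_{v,Z}$. It depends on the random choices only through $(v,Z)$.

**PROPOSITION 3.6.** *Each example has length at most $\ell=O(K_1Q^4mrH(d+m))$, and the reduction runs in time polynomial in $M$, $s$ and $\ell$. For 1-in-3-SAT of size $n$, with Scheme A, constant $d$ and $M=n^{d(d+4)}$, we have $s=O(M^{2/d})$ and $\ell=O(M^{1+1/d})$.*

PROOF. Each cell contributes $O(Q^4mrH)$ monomials of degree $O(d+m)$. They are found by direct expansion, collecting terms after each multiplication. In the special case, $Q=3$, $m=O(n)$, $K_1=O(n^2)$ and $r=O(M)$. Hence $s=O(n^3M^{1/d})$ and $\ell=O(n^{d+4}M)$. □

### 3.3. A Consistent Three-State Machine

PROOF OF LEMMA 3.2. Take a solution $(\tau_a,y_a)$ of the network, and set $\kappa_{a,j}=u_{(a,\tau_a),j}(y_a)$. Let $\sigma$ store these data, including the required powers of $y_a$. It does not depend on the example.

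In (4) the key terms cancel. Each link contributes
$$w_{\phi(\tau_a)}(g_{\tau_a}(y_a))-w_{\tau_{a'}}(y_{a'})=0.$$
So $F_{v,Z}(\sigma)=b$, and (1) applies. □

### 3.4. Forcing Long Descriptions

Let $L=(L_c)$ be a family of $E$-linear functionals $V_{2r}\to E$, one for each cell. Let $\operatorname{rk}L_c$ be the rank of the Hankel matrix $(L_c(X^{i+j}))_{0\le i,j\le r}$, and put $\operatorname{rk}L=\sum_c\operatorname{rk}L_c$.

Call $L$ *admissible* if, for every link from $a$ to $a'$, every $\tau'\in T_{a'}$ and every $w\in V_{2\rho}$,
$$\sum_{\tau:\,\phi(\tau)=\tau'}L_{a,\tau}(w\circ g_\tau)=L_{a',\tau'}(w).\tag{5}$$
The next proposition holds for any $\rho\ge1$, with $r=2Q\rho$.

**PROPOSITION 3.7.** *If $L$ is admissible, $L_o(1)\ne0$ and $\operatorname{rk}L\le\rho$, then $\Gamma$ has a solution.*

PROOF. We first extend the functionals to all degrees. A dependence among the first $\operatorname{rk}L_c+1$ rows of the Hankel matrix gives a nonzero polynomial $P_c$, of degree at most $\operatorname{rk}L_c$, with $L_c(P_cf)=0$ for all $f\in V_r$. Define
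$$\Lambda_c(f)=L_c(f\bmod P_c)\qquad(f\in E[X]).$$
Then $\Lambda_c$ agrees with $L_c$ on $V_r$ and vanishes on all multiples of $P_c$.

We claim that $\Lambda$ satisfies (5) for every polynomial $w$. Let $\delta(w)$ be the difference of the two sides. It vanishes on $V_{2\rho}$, because there $w\circ g_\tau\in V_r$.

By counting dimensions, for each $\tau$ there is a nonzero polynomial $U_\tau$, of degree at most $\deg P_{a,\tau}$, such that $P_{a,\tau}$ divides $U_\tau\circ g_\tau$. So $\delta$ vanishes on all multiples of $P_{a',\tau'}\prod_\tau U_\tau$. This product has degree at most $2\rho$, and division with remainder gives $\delta=0$. The claim persists when we extend scalars to $\bar E$.

We now construct a weighting. Let $\Omega\subset\bar E$ consist of the roots of all the $P_c$, together with the images of these roots under each link polynomial. For $\xi\in\Omega$, the Chinese remainder theorem gives a polynomial $e_\xi$ with
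$$e_\xi\equiv[\xi=\xi']\pmod{(X-\xi')^\rho}\qquad\text{for all }\xi'\in\Omega.$$
For $c=(a,\tau)$, put $\mu_a(\tau,\xi)=\Lambda_c(e_\xi)$ if $\xi\in\Omega$, and 0 otherwise. If $\xi$ is not a root of $P_c$, then $P_c$ divides $e_\xi$, so the weight is zero. Since $\sum_\xi e_\xi\equiv1\pmod{P_o}$, the root weights sum to $L_o(1)\ne0$.

For a link polynomial $g$ and $\eta\in\Omega$, we have
$$e_\eta\circ g\equiv\sum_{\xi:\,P_c(\xi)=0,\ g(\xi)=\eta}e_\xi\pmod{P_c}.$$
Indeed, at a root $\xi$ of $P_c$, both sides equal $[g(\xi)=\eta]$ modulo $(X-\xi)^\rho$, because $X-\xi$ divides $g-g(\xi)$. Thus (5) for $\Lambda$, with $w=e_\eta$, is (2) at $z=(\tau',\eta)$. For $\eta\notin\Omega$, both sides of (2) vanish. So $\mu$ is a weighting, and Proposition 3.5 applies. □

**PROPOSITION 3.8.** *At most $q^{4j}$ functionals on $V_{2r}$ have rank at most $j$.*

PROOF. This is trivial if $4j>2r$. Otherwise, suppose that two distinct such functionals agree on the first $2j$ and the last $2j$ of the monomials $1,X,\dots,X^{2r}$. Their difference has rank at most $2j$.

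Let $X^i$ be the first monomial on which they differ, so that $2j\le i\le2r-2j$. In the Hankel matrix of the difference, antidiagonal $i$ consists of at least $2j+1$ nonzero entries, and all earlier antidiagonals vanish. The rank is then at least $2j+1$, a contradiction. So $4j$ values determine the functional. □

PROOF OF LEMMA 3.3. Fix a language, and let $f(v,Z)\in\{0,1\}$ indicate whether it contains $\mathrm{word}(F_{v,Z})$. Put
$$\Delta(u)=\mathbb E[f\mid u,b=1]-\mathbb E[f\mid u,b=0].$$
Let $\chi$ be a nontrivial additive character of $E$. Fourier expansion in $Z$ gives
$$f(v,Z)=\sum_L\hat f(v,L)\,\chi\Big(\sum_cL_c(Z_c)\Big),\qquad|\hat f(v,L)|\le1.$$
Averaging over the masks removes every inadmissible $L$. Therefore
$$\Delta(u)=\sum_{L\text{ admissible}}\big(\chi(L_o(1))-1\big)\,\Psi_L(u),$$
where
$$\Psi_L(u)=\mathbb E_v\Big[\hat f(v,L)\,\chi\Big(\sum_{c,j}L_c(u_{c,j}v_{c,j})\Big)\Big].$$

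Expand $\mathbb E_u|\Psi_L(u)|^2$ using two independent copies $v,v'$. The average over $u$ vanishes unless every $v_{c,j}-v'_{c,j}$ lies in the kernel of the Hankel matrix of $L_c$. That event has probability $q^{-12\operatorname{rk}L}$. In the norm $\|\cdot\|=(\mathbb E_u|\cdot|^2)^{1/2}$, we thus have $\|\Psi_L\|\le q^{-6\operatorname{rk}L}$.

Since $\Gamma$ has no solution, Proposition 3.7 shows that only families with $\operatorname{rk}L>\rho$ contribute to $\Delta$. By Proposition 3.8, and since $q\ge9$,
$$\|\Delta\|\le2q^{-\rho}\sum_Lq^{-5\operatorname{rk}L}\le2q^{-\rho}\Big(\sum_{j\ge0}q^{-j}\Big)^{K_1}\le2q^{-\rho}\,2^{K_1}\le2\cdot9^{-M}.$$
Markov's inequality gives
$$\Pr_u\big[|\Delta(u)|>1/M\big]\le4M^2\,81^{-M}\le 2^{-M}/4.$$

Given $u$, the examples are independent, and each is classified correctly with probability $(1+\Delta(u))/2$. The probability of consistency is therefore at most
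$$2^{-M}(1+1/M)^M+2^{-M}/4<3\cdot2^{-M}.$$
The last assertion follows because fewer than $2^{M-4}$ strings have length at most $M-5$. □

## 4. Two Letters

**THEOREM 4.1.** *Let $\mathcal H$ be any representation class, and let $\alpha\ge0$. Unless NP = ZPP, MIN-CON$(\mathrm{DFA}^{\{0,1\}},\mathcal H)$ is not $opt^\alpha N^\beta$-approximable for any $\beta<1/2$, and is not $opt^\alpha\,card^\beta$-approximable for any $\beta<1$.*

We simulate sign DFAs over two letters. The saving of a factor $\log s$ in the following lemma is needed in Section 5.

**LEMMA 4.2.** *For $s\ge2$ there is an efficiently computable morphism $\mathrm{enc}:\Sigma_s^*\to\{0,1\}^*$, with letter images of length $O(s^2)$, that has the following property. For every $\sigma$, some DFA with $O(s/\log s)$ states accepts $\mathrm{enc}(w)$ exactly when $A_\sigma$ accepts $w$.*

PROOF. Put $\lambda=\lceil\frac12\log s\rceil$ and $D=\max(\lceil s/\lambda\rceil,2^\lambda)=O(s/\log s)$. Cut $\sigma$ into blocks of at most $\lambda$ signs, numbered from 0. Let $T(i)<2^\lambda$ be the number whose binary digits mark the negative signs of block $i$. Put $T(i)=0$ for unused $i$.

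Use states $(z,i)\in\mathbb F_3\times\mathbb Z_D$. The initial state is $(0,0)$, and a state accepts if $z=1$. There are five instructions:

* *add* increases $z$ by 1;
* *reset* sets $i$ to 0;
* *step* increases $i$ by 1;
* *look* replaces $i$ by $T(i)$;
* *flip* negates $z$ if $i=0$.

Translate $\mathtt p$ to *add*. Translate the letter for sign $t$ of block $i$ to the concatenation of the words
$$\mathit{reset}\ \mathit{step}^i\ \mathit{look}\ \mathit{step}^{D-j}\ \mathit{flip}$$
over all $j<2^\lambda$ whose digit $t$ is 1. This translation does not depend on $\sigma$. Exactly one *flip* acts if the sign is negative, and none acts otherwise. Finally, write each instruction with three bits, which multiplies the number of states by seven. □

Lemma 3.3 remains true for encoded samples: apply it to the inverse image of the given language under enc.

PROOF OF THEOREM 4.1. We may assume $\beta\ge0$. Use Scheme A with $M=n^{d(d+4)}$, and encode the sample. Then $card\le M$ and $N=O(M^{2+5/d})$. If the instance is solvable, $opt=O(M^{2/d})$. For a sufficiently large constant $d$, either proposed guarantee is then $o(M)$.

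Reject if the sample is contradictory. Otherwise run the approximation algorithm, and accept if its output has at most $M-5$ bits. Large solvable instances are always accepted. By Lemma 3.3, unsolvable ones are accepted with probability at most $3/16$. Hence $\mathrm{NP}\subseteq\mathrm{coRP}$. □

The following answers several questions from the conclusion of [24], with NP ≠ ZPP in place of P ≠ NP.

**COROLLARY 4.3.** *Unless NP = ZPP, no polynomial-time algorithm finds, for every binary sample, a consistent two-way DFA, two-way NFA, linear grammar or context-free grammar of size polynomial in opt. Nor can the smallest consistent context-free grammar be approximated within a polynomial of its own size.*

PROOF. Each of these objects can be written with a number of bits polynomial in its size. For the last assertion, note that some consistent grammar has size $O(opt)$. □

## 5. An Exponential Gap

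**THEOREM 5.1.** *Assume rETH. Then MIN-CON$(\mathrm{DFA}^{\{0,1\}},\mathcal H)$ is not $f(opt)$-approximable for any representation class $\mathcal H$ and any function $f(x)=2^{o(x\log x)}$.*

PROOF. Suppose that an approximation algorithm runs in time $O(N^a)$, with $a\geq 1$. Fix a constant $k\ge8$ such that $k+1$ is a power of 3.

Given a 3-CNF formula on $n$ variables, divide its variables into $k$ groups of at most $\lceil n/k\rceil$. Put $Q=3^{\lceil n/k\rceil}$, and fix a surjection from $\mathbb F_Q$ onto the assignments of each group. For every three groups, introduce the constraint that all clauses within those groups are satisfied. If some constraint is empty, reject. Otherwise we have an equisatisfiable $(Q,k)$-instance, with $m\le n+k$ and $K=O(k^4)$.

Run the reduction with $M=Q$ and Scheme B, and apply Lemma 4.2. Since $K_1\le KQ^3$, we have $2r+1\le Q^5$ for large $n$. Thus $d\le10m/k$, and
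$$H=\binom{2m+d}{d}\le\big(e(k/5+1)\big)^{10m/k}.$$
By Proposition 3.6, the encoded sample is constructed in time $2^{cn(\log k)/k}$ for large $n$. Here $c$ is an absolute constant.

There are $s=O(k^4n)$ signs. If the formula is satisfiable, then $opt=O(s/\log s)$, so $opt\log opt=O(k^4n)$. The approximation algorithm then returns $2^{o(n)}$ bits. This is less than $M-5$ for large $n$, since $M\ge3^{n/k}$.

The test used in the proof of Theorem 4.1 now decides the formula, with bounded error, in time $O(2^{acn(\log k)/k})$. Since $k$ may be arbitrarily large, this contradicts rETH. □

The theorem is tight, even for DFA output.

**PROPOSITION 5.2.** *Over two letters, a consistent DFA with $2^{O(opt\log opt)}$ states can be found in polynomial time.*

PROOF. Try all one-state DFAs. Then try all DFAs with $j$ states, for increasing $j$, as long as $j^{2j}2^j\le N$. If none is consistent, then $N<opt^{2\,opt}2^{opt}$. In that case output the prefix tree of POS with a rejecting sink, which has at most $N+2$ states. □

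## 6. Forcing DFAs of Nearly Linear Size

**THEOREM 6.1.** *Let $\epsilon>0$. For samples over at most $N^\epsilon$ letters, it is NP-hard under one-sided reductions to distinguish $opt\le3$ from $opt>N^{1-\epsilon}$.*

A DFA reads its input only once, so much shorter examples suffice.

**LEMMA 6.2.** *Given an instance of 1-in-3-SAT of size $n$ and an integer $S\ge2$, one can draw labeled words in time $\mathrm{poly}(n,\log S)$, over an alphabet $\Sigma$ of size $\mathrm{poly}(n,\log S)$, with the following properties.*

*(a) If the instance is solvable, one three-state DFA classifies every possible example correctly. Each letter permutes its states.*

*(b) Otherwise, every DFA with at most $S$ states errs with probability at least $1/4$.*

PROOF OF THEOREM 6.1. Draw $3\lceil|\Sigma|S\log S+S+3\rceil$ examples. There are at most $S^{|\Sigma|S}2^S$ automata to consider, and $(3/4)^3<1/2$. So in the unsolvable case, the probability that some DFA with at most $S$ states is consistent is at most $1/8$.

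Take the first example, append $6S$ copies of one letter, and add the result to the sample with the same label. The DFA in (a) remains consistent. Now $S\le N\le S\cdot\mathrm{poly}(n,\log S)$. Taking $S=n^c$ for a sufficiently large constant $c$ proves the theorem. □

### 6.1. A Subspace with Sparse Solutions

**PROPOSITION 6.3.** *Given an instance of 1-in-3-SAT of size $n$ and an integer $t\ge1$, one can construct in time $\mathrm{poly}(n,t)$ a subspace $W\subseteq\mathbb F_3^D$, a vector $z\in\mathbb F_3^D$, and a partition of the coordinates into groups, with the following properties.*

*(a) If the instance is solvable, some $\nu\in W\cap\{0,1\}^D$ has $z\cdot\nu=1$ and at most one nonzero entry in each group.*

*(b) Otherwise, every $\nu\in W$ with $z\cdot\nu\ne0$ has more than $t$ nonzero entries in some group.*

PROOF. Use the network with $Q=3$, and set $\rho=K_1t$ and $r=6\rho$. Write $E=\mathbb F_3(\theta)$. Let $\mathbb F$ be the smallest field of characteristic 3 with more than $2rm(t+1)$ elements.

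There is one group for each cell $c$ and each $\alpha\in\mathbb F$. Its coordinates are $\nu_{c,\alpha}(\gamma)$, for $\gamma\in\mathbb F$. A vector $\nu$ lies in $W$ if there are polynomials $G_{c,j}\in\mathbb F_3[T]$ of degree at most $jm$, for $0\le j\le2r$, such that:

* $G_{c,j}(\alpha)=\sum_\gamma\nu_{c,\alpha}(\gamma)\gamma^j$ for all $\alpha$, where $0^0=1$; and
* the functionals defined by $L_c(X^j)=G_{c,j}(\theta)$ are admissible.

These conditions are $\mathbb F_3$-linear, so $W$ can be computed. Define $z$ by $z\cdot\nu=\sum_\gamma\nu_{o,0}(\gamma)$. On $W$ this equals the constant $G_{o,0}=L_o(1)$.

For (a), take a solution of the network, and write $y_a=Y_a(\theta)$ with $Y_a\in\mathbb F_3[T]$ of degree less than $m$. For the cells $c=(a,\tau_a)$, let $\nu_{c,\alpha}$ be the indicator of $Y_a(\alpha)$. Set all other groups to zero. On the chosen cells $G_{c,j}=Y_a^j$, so $L_c$ is evaluation at $y_a$. The other functionals vanish. Thus (5) holds and $z\cdot\nu=1$.

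For (b), suppose that $\nu\in W$ has at most $t$ nonzero entries in each group. Then each matrix $(G_{c,i+j}(\alpha))_{0\le i,j\le r}$ is a sum of at most $t$ matrices of rank one. The minors of order $t+1$ of $(G_{c,i+j})$ have degree at most $2rm(t+1)$ and vanish on $\mathbb F$, so they are zero. Substituting $\theta$ gives $\operatorname{rk}L\le K_1t=\rho$. If $z\cdot\nu\ne0$, Proposition 3.7 gives a solution. □

### 6.2. The Examples

PROOF OF LEMMA 6.2. Apply Proposition 6.3 with $t=\lceil6\log S\rceil+4$. Use letters $\mathtt p_i$ and $\mathtt m_i$ for $1\le i\le D$. For a sign vector $u$ and a vector $v$ over $\mathbb F_3$, put
$$[u]=\prod_{i:\,u_i=-1}\mathtt m_i,\qquad\langle v\rangle=\prod_i\mathtt p_i^{v_i}.$$

For each group $R$, draw $D+1$ independent *blocks* $[u]\langle v\rangle[u]$, with $u\in\{1,-1\}^R$ and $v\in\mathbb F_3^R$ uniform. Write $uv\in\mathbb F_3^D$ for the coordinatewise product, extended by zeros. Choose the label $b\in\{0,1\}$ and a vector $w\in W^\perp$ uniformly. The example consists of all the blocks, in a fixed order, followed by $\langle Z\rangle$, where
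$$Z=bz+w-\sum_{\text{blocks}}uv.$$

For (a), take $\nu$ from Proposition 6.3(a). Use states $\mathbb F_3$, starting at 0 and accepting at 1. Let $\mathtt p_i$ add $\nu_i$, and let $\mathtt m_i$ multiply by $(-1)^{\nu_i}$. A group contains at most one nonzero entry of $\nu$, so a block adds $\nu\cdot(uv)$ to the state. The final state is $\nu\cdot(bz+w)=b$.

For (b), fix a DFA with at most $S$ states. Let $f_p(Z)$ indicate whether it accepts $\langle Z\rangle$ from state $p$, and put $\omega=e^{2\pi i/3}$. Expand $f_p$ in characters and average over $w$. The difference between the acceptance probabilities for $b=1$ and $b=0$ is
$$\Delta=\sum_{\nu\in W}(\omega^{z\cdot\nu}-1)\,\mathbb E\Big[\hat f_p(\nu)\prod_{\text{blocks}}\omega^{-\nu\cdot(uv)}\Big],\tag{6}$$
where $p$ is the state reached after the blocks, and $|\hat f_p(\nu)|\le1$.

Fix $\nu\in W$ with $z\cdot\nu\ne0$. To each block associate the matrix
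$$B(p,p')=\mathbb E_{u,v}\big[\mathbf 1(\text{the block leads from }p\text{ to }p')\;\omega^{-\nu\cdot(uv)}\big].$$
The blocks are independent. So the expectation in (6) is at most, in absolute value, the product of the maximum absolute row sums of these matrices. Each of these factors is at most 1.

Some group contains more than $t$ nonzero entries of $\nu$. Consider a block of that group, and fix $p$, $p'$ and the states before and after $\langle v\rangle$. The corresponding contribution to $B(p,p')$ has the form $\mathbb E[g(u)g'(v)\omega^{-\nu\cdot(uv)}]$, where $g$ and $g'$ take values in $\{0,1\}$. By Cauchy–Schwarz, its squared absolute value is at most
$$\mathbb E_v\big|\mathbb E_u\,g(u)\,\omega^{-\nu\cdot(uv)}\big|^2\le\Pr_{u,u'}[u_i=u'_i\text{ whenever }\nu_i\ne0]\le2^{-t}.$$
So each of the $D+1$ matrices of this group has absolute row sums at most $S^32^{-t/2}\le1/4$. Hence
$$|\Delta|\le2\cdot3^D\cdot4^{-D-1}\le1/2.$$
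The error probability $(1-\Delta)/2$ is at least $1/4$. □

## 7. Limits of the Nonapproximability Results

### 7.1. Two States

The next proposition shows that the conclusions of Theorems 3.1 and 6.1 do not extend to two states. It is in the spirit of algorithms for width-two branching programs [7].

**PROPOSITION 7.1.** *If $opt\le2$, a consistent DFA with at most $2|\Sigma|+2$ states can be found in polynomial time.*

PROOF. We may assume that both labels occur. Fix a consistent DFA on $\mathbb F_2$ with accepting state 1. Each letter either resets the state or adds a constant to it. Prefix every word with a new letter that resets to the initial state.

Maintain a set $P$, initially empty, of letters known to add constants. For each letter $a\notin P$, form a linear system with unknowns $c_a$ and $d_{a,x}$, for $x\in P$. Each example that ends in $ax_1\cdots x_j$, with $j\ge0$ and all $x_i\in P$, contributes the equation
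$$c_a+\sum_i d_{a,x_i}=\text{its label}.$$
If $a$ is a reset, this system is solvable. So whenever the system of $a$ is unsolvable, we may add $a$ to $P$ and repeat.

When all systems are solvable, use states $(a,z)$ with $a\notin P$ and $z\in\mathbb F_2$. A letter $a'\notin P$ leads to $(a',c_{a'})$, and a letter $x\in P$ adds $d_{a,x}$ to $z$. Start in the state given by the new letter, and accept when $z=1$. □

### 7.2. The Exponent One Half

In the reduction behind Theorem 4.1, a solvable instance gives $opt\le N^\epsilon$. An unsolvable one makes each fixed language consistent with probability at most $2^{-N^{1/2-\epsilon}}$. The exponent in this property cannot be raised above $1/2$.

**THEOREM 7.2.** *There is a constant $c$ with the following property. Let $s\ge2$ and $N\ge s\log s$ be polynomially bounded, polynomial-time computable functions of an instance $I$ of 1-in-3-SAT. Suppose that a randomized polynomial-time reduction always outputs a binary sample of total length at most $N$, and that:*

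*(a) if $I$ is solvable, some $s$-state DFA is always consistent;*

*(b) otherwise, each language is consistent with probability at most $2^{-c\sqrt{Ns\log s}\,\log N}$.*

*Then $\mathrm{coNP}\subseteq\mathrm{AM}$, and so the polynomial hierarchy collapses* [6].

PROOF. We use halving and boosting, following the approach to compression of partial concept classes in [1]. Put $D=\lceil2s\log s\rceil+s+2$. Call a labeling of a tuple of words *realizable* if all the labeled words occur together in some output on $I$. This is an NP predicate.

If $I$ is solvable, no output is contradictory, and every tuple has at most $s^{2s}2^s\le2^{D-2}$ realizable labelings. We claim that if $I$ is unsolvable, then either some output is contradictory or some $4D$-tuple has more than $2^D$ realizable labelings. The first event has an NP certificate. For the second, the prover sends the tuple and runs the Goldwasser–Sipser protocol [15], which certifies a lower bound on the size of an NP set up to a constant factor. The number of rounds is constant, so the claim implies the theorem [4].

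Suppose that $I$ is unsolvable and neither event occurs. A labeled $4D$-tuple and an index $i$ define a *predictor*. To classify $x$, it replaces word $i$ of the tuple by $x$. It then takes the majority value of label $i$ among the realizable labelings that agree with the first $i-1$ given labels, breaking ties by 0.

On a realizable tuple, predictor $i$ errs on word $i$ for at most $D$ indices $i$, because each error at least halves the number of remaining labelings.

Fix an output sample, and call a word *short* if its length is at most $\ell=\lceil\sqrt{N/D}\rceil$. Draw the tuple independently from any distribution on the short examples. Predictor $i$ does not depend on example $i$. So, by averaging, some predictor has error at most $1/4$ under that distribution. By the minimax theorem, some distribution on predictors has error at most $1/4$ on every short example. By Hoeffding's inequality, a majority of $O(\log N)$ predictors is correct on all of them. Given $I$, this majority is described by $O(D\ell\log N)$ bits.

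There are at most $N/\ell$ other words. Identify each word $x$ with the integer whose binary expansion is $1x$. For a long word, the product of its differences from the other sample words has $O(N^2)$ bits. So some prime of $O(\log N)$ bits distinguishes it from all of them. Record this prime, the residue and the label, as an exception to the majority rule.

Thus every output is consistent with a member of a family of
$$2^{O((D\ell+N/\ell)\log N)}=2^{O(\sqrt{Ns\log s}\,\log N)}$$
languages that depends only on $I$. For large $c$ this contradicts (b). □

### 7.3. Randomness

Suppose that Theorem 3.1, with $\mathcal H$ the class of programs, had a deterministic many-one reduction for every $\epsilon$. A noncontradictory output on $I$ is consistent with a program of $|I|+O(1)$ bits, which simply reruns the reduction. So an unsolvable $I$ would give either a contradictory sample or one with $N^{1/2-\epsilon}\le|I|+O(1)$.

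Samples of the second kind can be tested against all $2^{O(N^\epsilon)}$ three-state DFAs. This would put NP in deterministic time $2^{n^\delta}$ for every $\delta>0$.

## 8. Conclusion

Under rETH, the best polynomial-time guarantee in terms of *opt* alone, over two letters, is $2^{\Theta(opt\log opt)}$, and no change of representation improves it. Over growing alphabets, hardness begins at exactly three states.

Several questions remain. The obstacle in Section 7.3 does not apply to context-free grammars or two-way automata, so Corollary 4.3 may hold under P ≠ NP. Theorem 7.2 does not prevent a bound of $N^{1-\epsilon}$ bits for those particular classes. We also do not know whether the reduction in Theorem 6.1 can be made deterministic.
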